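\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\md}{\operatorname{mid}}
\newcommand{\Disc}{\operatorname{Disc}}
\newcommand{\Mis}{\operatorname{Mis}}
\newcommand{\head}[1]{\smallskip\noindent{\bfseries\itshape #1}}

\title{Self-Stabilizing Coordination Maximization\\ over Expander Networks in Constant Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many networks, two neighbors earn a gain while both are active, and each pays for its own activity. Jang, Shin and Yi maximize the resulting function of time-averaged rates by adaptive Glauber dynamics, and leave the convergence time open. The optimum may require the whole network to switch on and off together, which is difficult when there is no common clock and memory can be corrupted. In this paper, we show that on expanders this can be done in a time independent of the number $n$ of nodes. We assume nondecreasing concave utilities and convex costs with normalized derivatives, and a known lower bound $\gamma$ on the spectral gap. Each node has a Poisson clock, reads one random neighbor per tick, and stores $O(\log\frac1{\gamma\varepsilon})$ bits and one unbounded integer. From any initial state, the expected gain over every window of length $\gamma^{-1}\varepsilon^{-6}$ is within $O(\varepsilon n)$ of the optimum, even if an adaptive adversary overwrites $n$ node states per window. The key idea is an oscillator on a cone of infinite angle, which escapes Brouwer's fixed point theorem by sometimes running backward. Next, we prove lower bounds in the same communication model. For a simple instance on the complete graph, every finite-memory algorithm needs $\Omega(\log n)$ time, and $O(\sqrt{qn})$ overwrites per unit time keep any anonymous $q$-state algorithm uncoordinated forever. On every network, recovering a forward-running clock shared by most nodes takes $\Omega(\log n)$ time, even with unbounded memory.
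\end{abstract}

\section{Introduction}

Networked agents often benefit from acting at the same time. Two duty-cycled sensors can exchange data only while both are awake, and two friends benefit from a platform while both use it. Jang, Shin and Yi~\cite{JSY} model such situations by the \emph{coordination gain maximization} problem
\begin{equation}\label{eq:intro}
\max\ \sum_{\text{edges }(i,j)}U_{ij}(\lambda_{ij})-\sum_{\text{nodes }i}C_i(\lambda_i),
\end{equation}
where $\lambda_i$ is the fraction of time that node $i$ is active, and $\lambda_{ij}$ is the fraction of time that $i$ and $j$ are active together. Their algorithms tune the parameters of an Ising model while simulating it, and converge asymptotically to a nearly optimal point. In their experiments the convergence time grows exponentially with the efficiency parameter, and they leave its analysis open. The underlying question is whether a distributed algorithm can be nearly optimal and also converge, from any initial condition, in a time that does not grow with the network.

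For nondecreasing utilities, computing good rates is a local convex problem. If the nodes share a reliable clock, realizing them is also easy: node $i$ stays active during the first $\lambda_i$ fraction of every period. The difficulty is to do without that clock. Nodes that start in arbitrary states must then create a collective oscillation, although in bounded time each of them hears from only a bounded number of others on average.

There are good reasons to expect this to be impossible on well-connected networks. Local rules that treat two actions symmetrically cannot coordinate on expanders~\cite{HRT}. The self-stabilizing clocks known to us for gossip networks take at least logarithmic time~\cite{BKN,BGS,Buffers}. Finally, a population of oscillators can normally be placed in a balanced state, in which its phases cancel and nothing moves on the macroscopic scale. We show that constant time is nevertheless achievable. Our contributions are as follows.

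\head{C1.} We introduce the Phase Sharing Mechanism ({\bf PSM}), in which each node keeps an amplitude and an unbounded counter. Suppose that the spectral gap is at least a known $\gamma$. From any initial state, and in every window of length $\gamma^{-1}\varepsilon^{-4}$, a typical node obtains a nearly equidistributed phase that nearly agrees with the phases of its neighbors (Theorem~\ref{thm:phase}).

\head{C2.} We build on {\bf PSM} an algorithm, {\bf\em Coord-phase}, for nondecreasing concave utilities and convex costs with normalized derivatives. Its expected loss in~\eqref{eq:intro} is $O(\varepsilon)$ per node in every window of length $\gamma^{-1}\varepsilon^{-6}$. This remains true when an adaptive adversary overwrites states at rate $\gamma\varepsilon^6$ per node (Theorem~\ref{thm:opt}). Both results extend to networks with a given partition into expanding clusters.

\head{C3.} We show that the two unusual features of {\bf PSM} reflect real obstructions, for algorithms that read one random neighbor per tick. First, the counter cannot be bounded. On the complete graph, finite memory of any size forces $\Omega(\log n)$ time, and a vanishing fault rate stalls every anonymous algorithm with $o(n)$ states forever (Theorem~\ref{thm:finite}). Second, the phase cannot be an ordinary clock. A forward-running clock needs $\Omega(\log n)$ recovery time on every network, whatever the memory (Theorem~\ref{thm:clock}).

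\head{Organization.} Section~\ref{sec:related} reviews related work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents the algorithm and its analysis. Section~\ref{sec:fixed} presents the lower bounds, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Simulation-based network optimization was developed for wireless scheduling~\cite{JW} and extended to pairwise gains in~\cite{JSY}. It relies on Glauber dynamics, which can be very slow for coordination on well-connected graphs~\cite{MS}. Hutchcroft, Rospuskova and Tamuz~\cite{HRT} prove that nearly perfect one-shot coordination by local, action-symmetric rules is possible exactly on amenable networks. This does not conflict with our results, since our rule is not action-symmetric. We require instead that both actions be used in the right proportions over time, from every initial state.

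Convergence from arbitrary states is known as self-stabilization~\cite{Dij}. Deterministic local algorithms with a static output can be made self-stabilizing in constant time~\cite{LSW}, but a schedule has to keep moving. Unbounded counters give synchronizers that stabilize in diameter time~\cite{AKMPV}. For gossip on the complete graph, clocks with logarithmic or polylogarithmic recovery time are given in~\cite{BKN,BGS,Buffers}. It is noted in~\cite{Buffers} that $\Omega(\log n)$ time is necessary if \emph{every} agent must recover, because some agents stay idle that long. That argument does not apply to the average guarantee relevant to~\eqref{eq:intro}. Rybicki~\cite{Ryb} proves lower bounds for approximate clocks in a different model, with faulty processes. Fixed points of finite-state population protocols are studied by Dudek and Kosowski~\cite{DK}.

Our construction is inspired by the theorem of Lin and Sternfeld~\cite{LS} that a noncompact closed convex set in a Banach space has a Lipschitz self-map without approximate fixed points. The idea of using a cone over an infinite ray comes from their work. Midpoint gossip in nonpositively curved spaces appears in~\cite{BJ}, and extends linear gossip~\cite{BGPS}. Threshold rounding~\cite{Lov} and stochastic subgradient ascent~\cite{NJLS} are standard. Our lower bounds use the interaction-graph proof of propagation of chaos~\cite{GM}, and a winding argument in the spirit of Winfree's phase singularities~\cite{Win}.

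To our knowledge, {\bf PSM} is the first mechanism that produces a collective oscillation on expanders, from arbitrary states, in a time independent of the network size.

\section{Model and Objective}\label{sec:model}

\subsection{System Model}

\head{Network model.} The network is an undirected graph $G=(V,E)$ with $n$ nodes. It carries a symmetric stochastic matrix $P$ such that, for $i\ne j$, $P_{ij}>0$ exactly when $(i,j)\in E$. Each node has an independent Poisson clock of rate one. When its clock ticks, node $i$ draws $j$ with probability $P_{ij}$, reads the state of $j$, and updates its own state by a fixed randomized rule. Its activation $\sigma_i\in\{0,1\}$ is a function of its state. Nodes have no other access to time.

\head{Fault model.} The initial states are arbitrary. In addition, an adversary may at any time overwrite the state of any node with any other state. The adversary sees the entire past, but not future ticks or random choices. The update rules, including their constants, cannot be corrupted.

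\head{Expansion.} A set $S\subseteq V$ has \emph{gap} at least $\gamma\in(0,1]$ if
\begin{equation}\label{eq:gap}
\frac{\gamma}{|S|}\sum_{i,j\in S}(v_i-v_j)^2\le\sum_{i,j\in S}P_{ij}(v_i-v_j)^2
\qquad\text{for all }v\in\mathbb{R}^S .
\end{equation}
For $S=V$, this says that the second largest eigenvalue of $P$ is at most $1-\gamma$. Fix an accuracy $\varepsilon\le1/8$ such that $1/\varepsilon$ is a positive integer. Our algorithm needs the following assumption.

\smallskip\noindent{\bf (A1)} $V$ is partitioned into clusters of gap at least $\gamma$. The edges between clusters have total weight $\sum P_{ij}\le\varepsilon n$. Each node knows $\varepsilon$, $\gamma$, and which of its neighbors are in its cluster.

\smallskip
The main case is a single cluster, for which no partition has to be supplied. It covers complete graphs and bounded-degree expanders with $\gamma$ independent of $n$. Bounded-degree planar graphs also admit a partition with $\gamma$ independent of $n$, since they can be cut into connected pieces of bounded size~\cite{LT}.

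\subsection{Problem Description: Coordination Gain Maximization}

\head{Objective.} Let $\Lambda$ be the convex hull of the vectors $([\sigma_i]_{i\in V},[\sigma_i\sigma_j]_{(i,j)\in E})$, $\sigma\in\{0,1\}^V$. The problem of~\cite{JSY} is
\[
\textbf{(CG-OPT)}\qquad
\F^\star=\max_{\lambda\in\Lambda}\F(\lambda),\qquad
\F(\lambda)=\sum_{(i,j)\in E}U_{ij}(\lambda_{ij})-\sum_{i\in V}C_i(\lambda_i),
\]
where each edge is counted once. For a time window $I$, let $\bar\lambda(I)\in\Lambda$ be the vector of time averages of $\sigma_i$ and $\sigma_i\sigma_j$ over $I$. We want $\F(\bar\lambda(I))$ to be close to $\F^\star$ for short windows.

\smallskip\noindent{\bf (A2)} Each $U_{ij}$ is concave, each $C_i$ is convex, and both are continuously differentiable on $[0,1]$, with $0\le U_{ij}'\le P_{ij}$ and $|C_i'|\le1$.

\smallskip
The upper bounds fix the unit of gain. If degrees are at most $\Delta$ and derivatives are at most $L$ in absolute value, one may take $P_{ij}=1/\Delta$ on edges and divide the objective by $\Delta L$.

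\head{Example.} Let $P$ have zero diagonal, and let
\begin{equation}\label{eq:example}
U_{ij}(u)=P_{ij}u,\qquad C_i(u)=u^2/2 .
\end{equation}
Since $\lambda_{ij}\le(\lambda_i+\lambda_j)/2$, we have $\F(\lambda)\le\frac12\sum_i(\lambda_i-\lambda_i^2)\le n/8$. Equality holds if all nodes are active together for half of the time and inactive otherwise. In contrast, if $\lambda_{ij}=\lambda_i\lambda_j$ on every edge, then $\F(\lambda)\le0$, because $\lambda_i\lambda_j\le(\lambda_i^2+\lambda_j^2)/2$. Thus neither a frozen configuration nor independent activation earns any positive gain.

\section{Distributed Coordination: Algorithm and Analysis}\label{sec:alg}

We use the parameters
\begin{equation}\label{eq:param}
\alpha=\gamma\varepsilon^2,\qquad \eta=\gamma\varepsilon^5,\qquad
T_0=\frac1{\gamma\varepsilon^4},\qquad T=\frac1{\gamma\varepsilon^6}.
\end{equation}

\subsection{Phase Sharing Mechanism}

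Node $i$ stores a point $x_i=(r_i,s_i)$, with an \emph{amplitude} $r_i\in[0,1]$ and a \emph{counter} $s_i\in[0,\infty)$. Its \emph{phase} is the fractional part $\{s_i\}$. We regard $(r,s)$ as polar coordinates in which the angle is \emph{not} reduced modulo $2\pi$. All points with $r=0$ are identified with one point, the \emph{apex}, which is stored as $(0,0)$. The resulting cone $\X$ has the metric
\begin{equation}\label{eq:metric}
d\big((r,s),(r',s')\big)^2=r^2+r'^2-2rr'h(|s-s'|),\qquad h(s)=\cos(\min\{s,\pi\}).
\end{equation}
It has diameter $2$, but it is not compact. We use two operations on $\X$.

\head{Midpoint.} Let $x=(r,s)$ and $x'=(r',s')$. If $|s-s'|<\pi$, write $(r+r'e^{\ii(s'-s)})/2=r''e^{\ii\psi}$ with $\psi$ between $0$ and $s'-s$, and put $\md(x,x')=(r'',s+\psi)$. Otherwise, $\md(x,x')$ has amplitude $|r-r'|/2$ and the counter of the point with the larger amplitude.

\head{Drift.} Let $b(r,s)=2r+(1-2r)h(s)$. The map $\Gamma:\X\to\X$ is defined on three zones.
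\begin{itemize}
\item \emph{Forward zone}, $r\ge\frac12$: \quad $\Gamma(r,s)=(r+2\alpha(1-r),\ s+\alpha)$.
\item \emph{Backward zone}, $\frac18<r<\frac12$ and $s>\frac\pi2$: \quad $\Gamma(r,s)=(r+\alpha b(r,s),\ s-\alpha)$.
\item \emph{Restart zone}, all other points: if $s<\pi$, then $\Gamma(r,s)$ is the polar form of $re^{\ii s}+\alpha$, with angle in $[0,\pi)$. If $s\ge\pi$, then $\Gamma(r,s)$ is $(r-\alpha,s)$ when $r>\alpha$, and $(\alpha-r,0)$ otherwise.
\end{itemize}

\medskip\hrule\smallskip
\noindent Phase Sharing Mechanism: {\bf PSM}
\smallskip\hrule\smallskip
\noindent When node $i$ ticks and reads node $j$, it performs one of the following, each with probability $1/2$.

\smallskip\noindent{\bf (a)} If $j$ is in the cluster of $i$, set $x_i\leftarrow\md(x_i,x_j)$. Otherwise keep $x_i$.

\smallskip\noindent{\bf (b)} Set $x_i\leftarrow\Gamma(x_i)$.
\smallskip\hrule\medskip

\subsection{Rate Update Algorithm}

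Node $i$ also stores a target rate $y_i\in[0,1]$. Its activation is
\[
\sigma_i=\ind{\{s_i\}<y_i}.
\]
Let $w_{ij}$ be $1$, $\frac12$ or $0$ according as $y_i<y_j$, $y_i=y_j$ or $y_i>y_j$.

\medskip\hrule\smallskip
\noindent{\bf\em Coord-phase}: when node $i$ ticks and reads node $j$
\smallskip\hrule\smallskip
\noindent{\bf S1.} Update $x_i$ by {\bf PSM}.

\smallskip\noindent{\bf S2.} Set
\[
y_i\leftarrow\Big[y_i+\eta\Big(\frac{w_{ij}U_{ij}'(y_i)}{P_{ij}}-C_i'(y_i)\Big)\Big]_0^1,
\]
where $[\cdot]_0^1$ is the projection onto $[0,1]$, and the utility term is omitted if $j=i$.

\smallskip\noindent{\bf S3.} Round $r_i$, $s_i$ and $y_i$ down to multiples of $1/\lceil T\rceil$.
\smallskip\hrule\medskip

By {\bf S3}, a state consists of $O(\log\frac1{\gamma\varepsilon})$ bits and the integer $\lfloor s_i\rfloor$. No identifiers and no knowledge of $n$ are used.

\subsection{Rationale behind {\bf\em Coord-phase}}

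\noindent{\bf (a) A shared phase suffices.} Every point of $\Lambda$ has $\lambda_{ij}\le\min\{\lambda_i,\lambda_j\}$. If all nodes compare their rates with one uniform phase, equality holds on all edges at once. As the utilities are nondecreasing,
\begin{equation}\label{eq:reduced}
\F^\star=\max_{y\in[0,1]^V}f(y),\qquad
f(y)=\sum_{(i,j)\in E}U_{ij}(\min\{y_i,y_j\})-\sum_iC_i(y_i).
\end{equation}
Step {\bf S2} is stochastic supergradient ascent on the concave function $f$.

\smallskip\noindent{\bf (b) Agreement is fast on the cone.} Averaging the counters directly would take a time that depends on their initial spread. On $\X$, any two states are within distance $2$, and incompatible counters cancel each other's amplitudes. Hence most nodes soon gather near one point. We have no control over which point this is, so the drift must keep the crowd moving from \emph{every} point.

\smallskip\noindent{\bf (c) The undecided state counts backward.} Consider a crowd with a large counter. At high amplitude it keeps the counter and counts forward. At low amplitude it falls into the apex and restarts from counter $0$. Between these outcomes lies an undecided state, at $r=1/4$, where the crowd may stay for an arbitrarily long time. There it counts backward, which equidistributes the phase just as well. If it stays undecided until the counter is small, the dilemma disappears, since keeping the counter and restarting now push in the same direction. These properties are captured by the bounded potential
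\begin{equation}\label{eq:W}
W(r,s)=-r^2-r(1-r)h(s).
\end{equation}
The drift decreases $W$ at a uniform rate, except near the two rays $\{r=1\}$ and $\{r=\frac14,\ s\ge\pi\}$. Near those rays the counter moves at constant speed.

\subsection{Convergence and Optimality Analysis}

For a window $I$, let $\nu_i$ be the distribution of the phase $\{s_i(t)\}$ when $t$ is uniform in $I$. Define
\[
\Disc_i=\sup_{J}\big|\nu_i(J)-|J|\big|,\qquad
\Mis_{ij}=\frac1{|I|}\int_I\ind{|s_i(t)-s_j(t)|>\varepsilon}\,\mathrm{d}t,
\]
where $J$ ranges over the subintervals of $[0,1)$. Throughout the paper, the constants in $O(\cdot)$ are absolute.

\begin{theorem}[Shared phase]\label{thm:phase}
Assume {\bf (A1)}, and run {\bf PSM}, with or without the rounding {\bf S3}, from any initial state and against any adversary. Let $I$ be any window of length $T_0=\gamma^{-1}\varepsilon^{-4}$, and let $A$ be the expected number of overwrites in $I$. Then
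\[
\E\Big[\sum_{i\in V}\Disc_i+\sum_{(i,j)\in E}P_{ij}\Mis_{ij}\Big]=O\big(\varepsilon(n+A)\big).
\]
\end{theorem}

\begin{theorem}[Convergence/Optimality of {\bf\em Coord-phase}]\label{thm:opt}
Assume {\bf (A1)} and {\bf (A2)}, and run {\bf\em Coord-phase} from any initial state and against any adversary. Let $I$ be any window of length $T=\gamma^{-1}\varepsilon^{-6}$, and let $A$ be the expected number of overwrites in $I$. Then
\[
\E\,\F(\bar\lambda(I))\ \ge\ \F^\star-O\big(\varepsilon(n+A)\big).
\]
\end{theorem}

The gain in Theorem~\ref{thm:opt} is evaluated on the rates of a single execution, and the expectation is taken afterwards. Both theorems hold for every $n$, and $I$ may start at time $0$.

We briefly sketch the proof. Expansion makes the mean squared distance between neighbors $O(\alpha^2/\gamma)$. Averaging changes the network mean of a smooth function only by a second-order term of this size, whereas the drift changes it at order $\alpha$. Since $\alpha\ll\gamma$, the drift dominates. Applied to $W$, this observation shows that nodes spend most of their time near the two rays. Applied to Fourier modes of the counter, it shows that the phases are equidistributed.

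\section{Interpretations via Fixed-Point Theory}\label{sec:fixed}

We now consider arbitrary algorithms in the model of Section~\ref{sec:model}. The state space and the rule may depend on the node and on the whole network, and the rule may depend on which node was read. An algorithm is \emph{anonymous} if all nodes have the same state space, rule and activation function, and the rule depends only on the two states.

\subsection{Finite Memory}

With finitely many states, the tuples of state distributions form a compact convex set. Brouwer's theorem then gives a balanced population, which behaves like independent activation.

\begin{theorem}[Finite memory does not suffice]\label{thm:finite}
Let $P$ have zero diagonal, and consider the instance~\eqref{eq:example}, for which $\F^\star=n/8$.
\begin{enumerate}
\item[(i)] \underline{Slow start.} Suppose that $P_{ij}\le1/D$ for all $i,j$, and that every node has finitely many states. For every window $I\subseteq[0,\tau]$ there is an initial state from which, without faults,
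\[
\E\,\F(\bar\lambda(I))\le 5ne^{2\tau}/D .
\]
In particular, on the complete graph with $P_{ij}=1/(n-1)$, reaching half of the optimum from every initial state requires $\tau\ge\frac12\log n-O(1)$.
\item[(ii)] \underline{Permanent stall.} On the same complete graph, consider an anonymous algorithm with $q$ states. There are a random initial state and an adversary making $O(\sqrt{qn})$ expected overwrites per unit time such that $\E\,\F(\bar\lambda(I))\le O(1)$ for every window $I$.
\end{enumerate}
\end{theorem}

The complete graph satisfies {\bf (A1)} with $\gamma=1$. There {\bf\em Coord-phase} earns $n/8-O(\varepsilon n)$ against $\varepsilon^6n$ overwrites per unit time. An anonymous algorithm with a fixed number of states can be held to $O(1)$ by only $O(\sqrt n)$ overwrites per unit time. Part (i) places no limit on the number of states, so no rule for handling counter overflow can preserve Theorem~\ref{thm:opt}.

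\subsection{Forward-Running Clocks}

One might try to synchronize clocks first and schedule afterwards. This fails even for a weak notion of a clock. Suppose that each node outputs a phase $\vartheta_i\in\mathbb{R}/\mathbb{Z}$ as a function of its state, and let
\[
Z(t)=\frac1n\sum_ie^{2\pi\ii\vartheta_i(t)} .
\]
We view $Z$ as a curve by joining its successive values with segments.

\begin{definition}
An algorithm on $n\ge5$ nodes is a \emph{forward clock with recovery time $\tau$} if, from every initial state and without faults, the following holds with probability at least $1/2$: $|Z(t)|\ge1/2$ for all $t\in[\tau,2\tau]$, and the argument of $Z$ has a net increase of at least $2\pi$ over this interval.
\end{definition}

\begin{theorem}[Forward clocks are slow]\label{thm:clock}
On every network, and for arbitrary state spaces, a forward clock has recovery time $\tau\ge\frac16\log n-O(1)$.
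\end{theorem}

The reason is that a quickly recovered phase lifts to a \emph{bounded} real function of the initial state, and a bounded function cannot increase forever. On expanders, approximate coordination is therefore strictly faster than recovering a forward clock.

\section{Conclusion and Discussion}\label{sec:conc}

\subsection{Summary}
Under {\bf (A1)} and {\bf (A2)}, the coordination gain can be maximized up to $O(\varepsilon)$ per node in time $\gamma^{-1}\varepsilon^{-6}$, from any state and under continuing faults. The obstacle to size-independent convergence on expanders is a fixed point of the population dynamics. One unbounded counter removes it, and on the complete graph no finite memory does.

\subsection{Limitation and Future Work}
We do not know whether size-independent time is possible on all networks, without {\bf (A1)}. Theorem~\ref{thm:finite} needs large degrees, so finite memory on bounded-degree expanders is also open. Our guarantees are averages over nodes and time. They do not cover decreasing utilities, or utilities with unbounded derivative such as $\log$. Messages carry the unbounded counter, which an adversary can make large. We have not optimized the powers of $\varepsilon$.

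\appendix

\section{Proof of Theorem~\ref{thm:phase}}

\subsection{Preliminary}

We use two published results.

\head{Geometry of cones} \cite[Proposition I.5.10 and Theorem II.3.14]{BH}. The cone with metric~\eqref{eq:metric} and unrestricted $r\ge0$ is a CAT(0) space. The geodesic between two points is a straight segment in polar coordinates if their counters differ by less than $\pi$, and passes through the apex otherwise. Its midpoint is $\md$. In a CAT(0) space, the distance to a fixed point is convex along geodesics, so $\X$ is convex, and
\begin{equation}\label{eq:CN}
d(\md(x,x'),z)^2\le\tfrac12d(x,z)^2+\tfrac12d(x',z)^2-\tfrac14d(x,x')^2 .
\end{equation}

\head{Erd\H{o}s--Tur\'an inequality} \cite[Chapter 1]{Mon}. Write $\mathsf e(u)=e^{2\pi\ii u}$. For every probability measure $\nu$ on $[0,1)$ and every integer $K\ge1$,
\begin{equation}\label{eq:ET}
\sup_J\big|\nu(J)-|J|\big|=O\Big(\frac1K+\sum_{k=1}^K\frac1k\Big|\int\mathsf e(ku)\,\nu(\mathrm du)\Big|\Big).
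\end{equation}

Define the \emph{running set} $\R=\R_+\cup\R_-$, where
\[
\R_+=\{r\ge\tfrac34\},\qquad \R_-=\{|r-\tfrac14|\le\tfrac1{32},\ s\ge3\}.
\]
These sets lie in the forward and backward zones, respectively. Note that $\alpha\le1/64$.

\begin{lemma}\label{lem:geo}
(a) If $S$ has gap at least $\gamma$, then for all $(x_i)\in\X^S$,
\[
\frac\gamma{|S|}\sum_{i,j\in S}d(x_i,x_j)^2\le3\sum_{i,j\in S}P_{ij}\,d(x_i,x_j)^2 .
\]
(b) For all $x=(r,s)$ and $x'=(r',s')$,
\[
\min\{|s-s'|,1\}\le4\pi\,d(x,x')+\ind{x\notin\R}+\ind{x'\notin\R}.
\]
\end{lemma}

\begin{proof}
Put $u=|s-s'|$, so that $d(x,x')^2=(r-r')^2+2rr'(1-h(u))$.

(a) Map $x=(r,s)$ to the function $\iota(x):v\mapsto r(2/\pi)^{1/4}e^{-(v-s)^2}$ in $L^2(\mathbb R)$. Then
\[
\|\iota(x)-\iota(x')\|^2=(r-r')^2+2rr'(1-e^{-u^2/2}).
\]
Using $\cos u\le e^{-u^2/2}$ on $[0,\pi]$, and $1-e^{-v}\ge v/(1+v)$ for $v\ge0$, we get
\[
1-e^{-u^2/2}\le1-h(u)\le\min\{u^2/2,2\}\le3(1-e^{-u^2/2}).
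\]
Hence $\|\iota(x)-\iota(x')\|^2\le d(x,x')^2\le3\|\iota(x)-\iota(x')\|^2$. Now apply~\eqref{eq:gap} to each coordinate of $(\iota(x_i))_{i\in S}$ in an orthonormal basis, and sum.

(b) We may assume $x,x'\in\R$, so that $r,r'\ge1/8$. Since $1-h(u)\ge2\min\{u,\pi\}^2/\pi^2$, we obtain $d(x,x')\ge\min\{u,\pi\}/(4\pi)$.
\end{proof}

Fix a smooth function $\chi:[0,1]\to[-1,1]$ that equals $0$ on $[0,\frac18]$, equals $-1$ on $[\frac7{32},\frac9{32}]$, and equals $1$ on $[\frac34,1]$. For an integer $k\ge1$, let
\[
\varphi_k(r,s)=\frac{\chi(r)\,\mathsf e(ks)}{2\pi\ii k}.
\]

\begin{lemma}\label{lem:test}
The functions $W$ and $\varphi_k$ are bounded by $1$ in absolute value and are $O(1)$-Lipschitz on $\X$. For all $x=(r,s)$ and $x'$ in $\X$, we have $d(x,\Gamma x)\le2\alpha$ and
\begin{align}
W(\md(x,x'))-\tfrac12\big(W(x)+W(x')\big)&\le O\big(d(x,x')^2\big),\label{eq:Wmid}\\
W(\Gamma x)-W(x)&\le-c_0\,\alpha\,\ind{x\notin\R}+O(\alpha^2),\label{eq:Wdrift}\\
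\big|\varphi_k(\md(x,x'))-\tfrac12\big(\varphi_k(x)+\varphi_k(x')\big)\big|&=O\big(k\,d(x,x')^2\big),\label{eq:pmid}\\
\big|\varphi_k(\Gamma x)-\varphi_k(x)-\alpha\,\mathsf e(ks)\big|&=O\big(\alpha\,\ind{x\notin\R}+k\alpha^2\big),\label{eq:pdrift}
\end{align}
where $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}
In the forward and backward zones, $\Gamma$ changes each of $r$ and $s$ by at most $\alpha$; here we use $|b|\le1$ for $r\le\frac12$. In the restart zone it moves the point along a path of length $\alpha$. Thus $d(x,\Gamma x)\le2\alpha$. The bounds $|W|,|\varphi_k|\le1$ are immediate.

\emph{Midpoints and $W$.} Write $W=-\ell-Q$, where $\ell=rh(s)$ and $Q=r^2(1-h(s))$. By~\eqref{eq:metric},
\[
-\ell(x)=\lim_{R\to\infty}\big(d(x,(R,0))-R\big),
\]
so $-\ell$ is $1$-Lipschitz and convex along geodesics. The function $h$ has a Lipschitz derivative. Away from the apex, $Q$ therefore has gradient $O(r)$ and, almost everywhere, the bounded Hessian
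\[
\begin{pmatrix}2(1-h)&-h'\\-h'&2(1-h)-h''\end{pmatrix}
\]
in the orthonormal polar frame. On a geodesic through the apex, $Q$ is a bounded multiple of $r^2$ on each side. In both cases $Q$ has a bounded, $O(1)$-Lipschitz derivative along every unit-speed geodesic. This proves~\eqref{eq:Wmid} and the Lipschitz bound for $W$.

\emph{Drift and $W$.} We have
\[
\partial_rW=-b(r,s),\qquad \partial_sW=r(1-r)\sin(\min\{s,\pi\}),
\]
and both are Lipschitz in $(r,s)$. In the forward and backward zones it thus suffices to bound the coefficient of $\alpha$ in $W(\Gamma x)-W(x)$.

In the forward zone $b\ge1$, so the coefficient is at most $-2(1-r)+r(1-r)\le-(1-r)$. This is nonpositive, and at most $-\frac14$ outside $\R_+$.

In the backward zone the coefficient is
\[
-b(r,s)^2-r(1-r)\sin(\min\{s,\pi\}).
\]
This is continuous and nonpositive on $[\frac18,\frac12]\times[\frac\pi2,\infty)$, and does not depend on $s$ for $s\ge\pi$. It vanishes only when $r=\frac14$ and $s\ge\pi$, and these points are interior to $\R_-$. By compactness, it is at most a negative absolute constant outside $\R_-$.

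In the restart zone, follow the path obtained by letting the step size grow from $0$ to $\alpha$. Along it, $\ell$ increases at rate $1$, $s$ does not increase, and $r$ increases by at most $\alpha$. If $s<\pi$, then $\dot r=\cos s$ and $r\dot s=-\sin s$, so
\[
\dot Q=2r\cos s\,(1-\cos s)-r\sin^2s=-r(1-h(s))^2 .
\]
If $s\ge\pi$, then $Q=2r^2$ and $\dot r=-1$, which gives the same formula. The path starts either with $r\le\frac18$, or with $r<\frac12$ and $s\le\frac\pi2$. In both cases $r(1-h)^2\le\frac12+4\alpha$ throughout. Hence $\dot W\le-\frac14$ almost everywhere on the path. This proves~\eqref{eq:Wdrift}.

\emph{The function $\varphi_k$.} It vanishes for $r\le\frac18$, and has gradient $O(1)$ and Hessian $O(k)$. This gives its Lipschitz bound, \eqref{eq:pmid}, and~\eqref{eq:pdrift} for $x\notin\R$. On $\R_\pm$ we have $\chi=\pm1$ and $\chi'=0$, and $\Gamma$ changes $s$ by $\pm\alpha$. Taylor's formula gives~\eqref{eq:pdrift} there.
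\end{proof}

\head{Perturbations.} We call overwrites and roundings \emph{perturbations}. A perturbation that changes a state $(x,y)$ to $(x',y')$ has \emph{size} $d(x,x')+|y-y'|$. An overwrite has size at most $3$, and a rounding has size at most $3/T$. In a window of length at most $T$, the expected total size is therefore at most $3(n+A)$.

Let $\Lg$ be the generator of the dynamics without perturbations. For a bounded function $\Psi$ of the network state, Dynkin's formula on a window $[t_0,t_1]$ reads
\begin{equation}\label{eq:dynkin}
\Psi(t_1)-\Psi(t_0)=\int_{t_0}^{t_1}\Lg\Psi\,\mathrm dt+M+\Pi .
\end{equation}
Here $\Pi$ is the total change caused by perturbations, and $M$ is the compensated sum of the unrounded increments at ticks. Since the adversary does not anticipate, $\E M=0$, and $\E|M|^2$ is the expected time integral of the sum, over moves, of rate times squared increment.

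\subsection{Proof of Theorem~\ref{thm:phase}}

Fix a cluster $S$ with $m$ nodes. Let $\rho$ be $1$ plus $1/m$ times the expected total size of the perturbations in $S$ during $I$. Write $\langle\cdot\rangle$ for the expected time average over $I$. With all sums over $S$, put
\[
\mathsf V=\frac1{2m^2}\sum_{i,j}d(x_i,x_j)^2,\qquad
\mathsf D=\frac1m\sum_{i,j}P_{ij}\,d(x_i,x_j)^2,\qquad
\mathsf B=\frac1m\sum_i\ind{x_i\notin\R}.
\]
Lemma~\ref{lem:geo}(a) says that $2\mathsf V\le3\mathsf D/\gamma$. By~\eqref{eq:param},
\[
\alpha^2\le\alpha^2/\gamma=1/T_0,\qquad \alpha T_0=\varepsilon^{-2}.
\]
Each function $\Psi$ used below is $O(1)$ and is $O(1/m)$-Lipschitz in each $x_i$. Hence $\E|\Psi(t_1)-\Psi(t_0)-\Pi|=O(\rho)$ in~\eqref{eq:dynkin}.

\head{Step 1: the nodes gather.} If node $i$ moves to $x'$, then $\mathsf V$ changes by at most
\[
\frac1{m^2}\sum_l\big(d(x',x_l)^2-d(x_i,x_l)^2\big),
\]
because the term $l=i$ is nonnegative. For midpoint moves we use~\eqref{eq:CN} and sum with the rates $P_{ij}/2$. The terms $d(x_j,x_l)^2-d(x_i,x_l)^2$ cancel by the symmetry of $P$, leaving $-\mathsf D/8$. For drift moves we use $d(x,\Gamma x)\le2\alpha$ and the Cauchy--Schwarz inequality. This gives
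\[
\Lg\mathsf V\le-\frac{\mathsf D}8+2\alpha\sqrt{2\mathsf V}+2\alpha^2
\le-\frac{\mathsf D}8+2\alpha\sqrt{\frac{3\mathsf D}\gamma}+2\alpha^2
\le-\frac{\mathsf D}{16}+\frac{50\alpha^2}\gamma .
\]
By~\eqref{eq:dynkin},
\begin{equation}\label{eq:step1}
\langle\mathsf D\rangle=O(\rho/T_0),\qquad \langle\mathsf V\rangle=O(\rho\varepsilon^4).
\end{equation}

\head{Step 2: the nodes are mostly in the running set.} For any function $\psi$ on $\X$, the symmetry of $P$ gives
\begin{equation}\label{eq:sym}
\sum_{i,j}P_{ij}\big[\psi(\md(x_i,x_j))-\psi(x_i)\big]
=\sum_{i,j}P_{ij}\Big[\psi(\md(x_i,x_j))-\frac{\psi(x_i)+\psi(x_j)}2\Big].
\end{equation}
Take $\Psi=\frac1m\sum_iW(x_i)$. By~\eqref{eq:sym}, \eqref{eq:Wmid} and~\eqref{eq:Wdrift},
\[
\Lg\Psi\le-\tfrac12c_0\alpha\,\mathsf B+O(\mathsf D+\alpha^2).
\]
Then~\eqref{eq:dynkin} and~\eqref{eq:step1} yield
\begin{equation}\label{eq:step2}
\langle\mathsf B\rangle=O\big(\rho/(\alpha T_0)\big)=O(\rho\varepsilon^2).
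\end{equation}

\head{Step 3: Fourier modes of the cluster average out.} Let $z_k=\frac1m\sum_i\mathsf e(ks_i)$, and take $\Psi=\frac1m\sum_i\varphi_k(x_i)$. By~\eqref{eq:sym}, \eqref{eq:pmid} and~\eqref{eq:pdrift},
\[
\big|\Lg\Psi-\tfrac12\alpha z_k\big|=O\big(\alpha\mathsf B+k\mathsf D+k\alpha^2\big).
\]
Since $\varphi_k$ is $O(1)$-Lipschitz, the martingale term satisfies
\[
\E|M|^2=O\big(T_0(\langle\mathsf D\rangle+\alpha^2)/m\big)=O(\rho).
\]
Divide~\eqref{eq:dynkin} by $\alpha T_0/2$, and use~\eqref{eq:step1}, \eqref{eq:step2} and $\sqrt\rho\le\rho$. We obtain
\begin{equation}\label{eq:step3}
\E\Big|\frac1{T_0}\int_Iz_k\,\mathrm dt\Big|=O(k\rho\varepsilon^2).
\end{equation}

\head{Step 4: individual nodes and edges.} We have $|\mathsf e(ks)-\mathsf e(ks')|\le2\pi k\min\{|s-s'|,1\}$. By Lemma~\ref{lem:geo}(b),
\[
\frac1m\sum_i|\mathsf e(ks_i)-z_k|\le2\pi k\big(4\pi\sqrt{2\mathsf V}+2\mathsf B\big).
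\]
Together with~\eqref{eq:step1}--\eqref{eq:step3} and Jensen's inequality, this gives
\[
\frac1m\sum_i\E\Big|\int\mathsf e(ku)\,\nu_i(\mathrm du)\Big|=O(k\rho\varepsilon^2).
\]
Now~\eqref{eq:ET} with $K=1/\varepsilon$ gives $\sum_{i\in S}\E\Disc_i=O(m\rho\varepsilon)$.

Similarly, $\ind{|s_i-s_j|>\varepsilon}\le\varepsilon^{-1}\min\{|s_i-s_j|,1\}$. By Lemma~\ref{lem:geo}(b) and $1/T_0\le\varepsilon^4$,
\[
\sum_{i,j\in S}P_{ij}\,\E\Mis_{ij}\le\frac m\varepsilon\big\langle4\pi\sqrt{\mathsf D}+2\mathsf B\big\rangle=O(m\rho\varepsilon).
\]
Finally, we sum over clusters. The sum of $m\rho$ is at most $n+3(n+A)$, and the edges between clusters contribute at most $\varepsilon n$ by {\bf (A1)}. \qed

\section{Proof of Theorem~\ref{thm:opt}}

\head{Step 1: the target rates are nearly optimal.} Let $y^\star$ maximize $f$ in~\eqref{eq:reduced}, and put
\[
g_i(y)=\sum_{j:(i,j)\in E}w_{ij}U_{ij}'(y_i)-C_i'(y_i).
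\]
The pair $(w_{ij},w_{ji})$ is a supergradient of $\min\{y_i,y_j\}$, and $U_{ij}$ is concave and nondecreasing. Hence $g(y)$ is a supergradient of $f$ at $y$. The direction used in {\bf S2} has mean $g_i(y)$, and by {\bf (A2)} its absolute value is at most $2$. Projection does not increase the distance to $y^\star_i$. For $\Psi=\|y-y^\star\|^2\in[0,n]$ we therefore have
\[
\Lg\Psi\le2\eta\,g(y)\cdot(y-y^\star)+4\eta^2n\le-2\eta\big(\F^\star-f(y)\big)+4\eta^2n .
\]
A perturbation changes $\Psi$ by at most twice its size. Since $\eta T=1/\varepsilon$ and $\eta\le\varepsilon$, \eqref{eq:dynkin} gives
\begin{equation}\label{eq:sgd}
\E\,\frac1T\int_If(y(t))\,\mathrm dt\ge\F^\star-O\big(\varepsilon(n+A)\big).
\end{equation}
Let $\tilde\lambda_i$ and $\tilde\lambda_{ij}$ be the time averages of $y_i$ and $\min\{y_i,y_j\}$ over $I$. By the concavity of $\F$, the lower bound in~\eqref{eq:sgd} also holds for $\E\,\F(\tilde\lambda)$.

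\head{Step 2: the schedule realizes the target rates.} Write $\bar\lambda=\bar\lambda(I)$. By {\bf (A2)},
\begin{equation}\label{eq:lip}
\F(\tilde\lambda)-\F(\bar\lambda)\le\sum_i|\tilde\lambda_i-\bar\lambda_i|+\sum_{(i,j)\in E}P_{ij}\,(\tilde\lambda_{ij}-\bar\lambda_{ij})_+ .
\end{equation}
Split $I$ into $\varepsilon^{-2}$ blocks of length $T_0$. In one block, let $a_i$ be the initial value of $y_i$, and let $v_i$ be its total variation. Then $|y_i-a_i|\le v_i$ throughout the block. The block averages of $\sigma_i$ and $y_i$ thus differ by at most $\Disc_i+2v_i$.

For an edge $(i,j)$, put $a=\min\{a_i,a_j\}$ and $v=v_i+v_j$. Both nodes are active whenever $\{s_i\}\in[\varepsilon,a-v-\varepsilon)$ and $|s_i-s_j|\le\varepsilon$. Also, $\min\{y_i,y_j\}\le a+v$. Hence the block average of $\min\{y_i,y_j\}$ exceeds that of $\sigma_i\sigma_j$ by at most
\[
2v+2\varepsilon+\Disc_i+\Mis_{ij}.
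\]
Average these bounds over the blocks and insert them in~\eqref{eq:lip}, using $\sum_jP_{ij}=1$. By Theorem~\ref{thm:phase}, the terms $\Disc$ and $\Mis$ contribute $O(\varepsilon(n+A))$ in expectation. The average over blocks of $\E\sum_iv_i$ is at most
\[
2\eta T_0n+3\varepsilon^2(n+A)=O\big(\varepsilon(n+A)\big).
\]
So the right side of~\eqref{eq:lip} has expectation $O(\varepsilon(n+A))$. With Step 1, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\subsection{Preliminary}

To find the state of node $i$ at time $t$, explore the history backward. Start with the set $\{i\}$. Whenever a node in the set ticks and reads $j$, add $j$ to the set. The state of $i$ at time $t$ is determined by the ticks and random choices found in this way, and by the initial states in the final set $H_i(t)$.

We compare this exploration with a branching process. Each particle carries a node as its label and never dies. At rate one, a particle with label $a$ creates a new particle whose label has law $P_{a\,\cdot}$. The exploration and the branching process can be coupled to agree until a label is repeated, and so that $H_i(t)$ is always contained in the set of labels. Starting from label $i$, the expected number of particles with label $l$ is $(e^{tP})_{il}$. The total number of particles is geometric with mean $e^t$.

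\subsection{Proof of (i): Slow start}

Let $K_{ij}(\mu,\mu')$ be the law of the new state of $i$ after reading $j$, when their states are independent with laws $\mu$ and $\mu'$. The map
\[
(\mu_i)_{i\in V}\longmapsto\Big(\sum_jP_{ij}K_{ij}(\mu_i,\mu_j)\Big)_{i\in V}
\]
is a continuous self-map of a finite product of finite-dimensional simplices. By Brouwer's theorem it has a fixed point $(\mu_i)$. Draw the initial states independently from these laws, and let $p_i$ be the probability of activation under $\mu_i$.

In the branching process of duration $t$, give every final particle an independent state with the law of its label, and apply the update rules forward in time. The law $\xi_i(t)$ obtained at a root with label $i$ satisfies
\[
\xi_i(t)=e^{-t}\mu_i+\int_0^te^{-(t-u)}\sum_jP_{ij}K_{ij}\big(\xi_i(u),\xi_j(u)\big)\,\mathrm du .
\]
This system has a unique solution, so $\xi_i(t)=\mu_i$. Different roots receive independent states.

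Now start from two distinct nodes $i$ and $j$. With $N$ particles present, a repeated label appears at rate at most $N^2/D$. After time $u$ we have $\E N^2\le6e^{2u}$. Therefore, for $t\le\tau$, the joint law of the states of $i$ and $j$ is within total variation distance
\begin{equation}\label{eq:chaos}
\delta=3e^{2\tau}/D
\end{equation}
of $\mu_i\otimes\mu_j$. It follows that $|\E\bar\lambda_i(I)-p_i|\le\delta$ and $|\E\bar\lambda_{ij}(I)-p_ip_j|\le\delta$. The rates $(p_i,p_ip_j)$ have gain at most $0$, by the example in Section~\ref{sec:model}. By concavity,
\begin{equation}\label{eq:small}
\E\,\F(\bar\lambda(I))\le\F(\E\bar\lambda(I))\le\tfrac32n\delta\le5ne^{2\tau}/D .
\end{equation}
Some deterministic initial state does no better than this average. \qed

\subsection{Proof of (ii): Permanent stall}

By anonymity, Brouwer's theorem gives a single law $\mu$ with $K(\mu,\mu)=\mu$. Start from $\mu^{\otimes n}$ and run for one unit of time. Let $\hat\mu$ be the empirical distribution of the resulting states. By~\eqref{eq:chaos}, each pair of distinct nodes is within total variation distance $O(1/n)$ of $\mu\otimes\mu$. Expanding the square gives $\E\|\hat\mu-\mu\|_2^2=O(1/n)$, and hence
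\[
\E\|\hat\mu-\mu\|_1=O(\sqrt{q/n}).
\]
The same bound holds for the empirical distribution $\hat\mu'$ of $n$ fresh independent samples from $\mu$.

The adversary draws $\hat\mu'$. Among the network states with empirical distribution $\hat\mu'$, it moves to one nearest to the current state in Hamming distance, chosen uniformly. This takes $\frac n2\|\hat\mu-\hat\mu'\|_1$ overwrites, which is $O(\sqrt{qn})$ in expectation. The dynamics and this choice commute with permutations of the nodes. The new state is thus exchangeable with multinomial counts, so its law is again $\mu^{\otimes n}$.

The adversary repeats this at every integer time. At all times, every pair of nodes is then within $\delta=3e^2/(n-1)$ of $\mu\otimes\mu$. As in~\eqref{eq:small}, $\E\,\F(\bar\lambda(I))\le\frac32n\delta=O(1)$ for every window $I$. \qed

\section{Proof of Theorem~\ref{thm:clock}}

Suppose that $n\ge\kappa e^{6\tau}$ for a large absolute constant $\kappa$. We derive a contradiction. Write $X(t)$ for the network state.

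\head{Step 1: concentration and influence.} By the comparison in Appendix~\ref{app:finite}, $\mathbb P(l\in H_i(t))\le(e^{tP})_{il}$. The columns of $e^{tP}$ sum to $e^t$.

Let the initial states be independent. Explore $H_i(t)$, revealing all the randomness of its nodes. Then recompute the output of $j$ with fresh randomness on these nodes and the original randomness elsewhere. The recomputed exploration and output have their original law and are independent of those of $i$. They agree with the true ones unless the recomputed set meets $H_i(t)$. The covariance of $\mathsf e(\vartheta_i(t))$ and $\mathsf e(\vartheta_j(t))$ is therefore at most $4\sum_l(e^{tP})_{il}(e^{tP})_{jl}$ in absolute value. Summing over $i$ and $j$,
\begin{equation}\label{eq:var}
\E|Z(t)-\E Z(t)|^2\le4e^{2t}/n .
\end{equation}

For a tuple $\mu=(\mu_i)$ of finitely supported laws, let $\zeta(\mu)$ be the mean of $Z(\tau)$ when the initial states are independent with these laws. We identify a network state with a tuple of point masses. The function $\zeta$ is affine in each $\mu_l$. Changing one $\mu_l$ changes $\zeta$ by at most
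\begin{equation}\label{eq:infl}
\frac2n\sum_i(e^{\tau P})_{il}=\frac{2e^\tau}n .
\end{equation}

\head{Step 2: the argument of $\zeta$ is bounded.} For every $\mu$, we have $|Z(\tau)|\ge\frac12$ with probability at least $\frac12$. By~\eqref{eq:var} and Chebyshev's inequality, $|\zeta(\mu)|\ge\frac25$.

The tuples $\mu$ form a convex set, and $\zeta$ is continuous and nonzero on every finite-dimensional simplex in it. Hence $\zeta$ has a real-valued argument $\Theta$ that is continuous on every segment. Indeed, define $\Theta$ by continuation along segments from a base point, and use that triangles are simply connected. By~\eqref{eq:infl}, the image under $\zeta$ of any segment has length at most $2e^\tau$. Therefore
\begin{equation}\label{eq:bounded}
\sup\Theta-\inf\Theta\le5e^\tau .
\end{equation}

\head{Step 3: the argument can always be increased.} Fix a deterministic initial state $X(0)$. For $t\in[0,\tau]$, compare the two polygonal curves
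\[
Z(\tau+t)\qquad\text{and}\qquad\zeta(X(t))=\E[Z(\tau+t)\mid X(t)] .
\]
By~\eqref{eq:var}, their mean squared difference at each $t$ is at most $4e^{4\tau}/n$. By~\eqref{eq:infl}, one tick moves either curve by at most $2e^\tau/n$.

Divide $[0,\tau]$ into $\lceil400(1+\tau)e^\tau\rceil$ equal intervals. Each interval, and its shift by $\tau$, contains a Poisson number of ticks with mean at most $ne^{-\tau}/400$. This number exceeds $ne^{-\tau}/200$ with probability $O(e^\tau/n)$. By Chebyshev's inequality and a union bound, the following hold except with probability $O(e^{6\tau}/n)$:
\begin{itemize}
\item the two curves are within $1/100$ of each other at all division points;
\item each curve has length at most $1/100$ on each interval.
\end{itemize}
For large $\kappa$ the exceptional probability is less than $\frac12$. With positive probability, these properties thus hold together with the event in the definition of a forward clock.

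On that event, corresponding pieces of the two curves lie in a common disc of radius $3/100$ whose center has modulus at least $\frac12$. Their total changes of argument therefore differ by less than $1$. Successive network states differ at one node, so $\zeta$ is affine on the segment between them. The change of argument along the second curve is thus $\Theta(X(\tau))-\Theta(X(0))$.

Consequently, for every network state there is another at which $\Theta$ is larger by at least $2\pi-1$. This contradicts~\eqref{eq:bounded}. Hence $n<\kappa e^{6\tau}$. \qed

\begin{thebibliography}{99}
\bibitem{JSY} H. Jang, J. Shin, and Y. Yi, ``Simulation-based distributed coordination maximization over networks,'' arXiv:1809.04972, 2018.
\bibitem{HRT} T. Hutchcroft, O. Rospuskova, and O. Tamuz, ``Local coordination and the geometry of social networks,'' arXiv:2602.12571, 2026.
\bibitem{BKN} L. Boczkowski, A. Korman, and E. Natale, ``Minimizing message size in stochastic communication patterns: Fast self-stabilizing protocols with 3 bits,'' in \emph{Proc. SODA}, 2017.
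\bibitem{BGS} P. Bastide, G. Giakkoupis, and H. Saribekyan, ``Self-stabilizing clock synchronization with 1-bit messages,'' in \emph{Proc. SODA}, 2021.
\bibitem{Buffers} ``Compact buffers for population protocols: Phase clocks, ranking, leader election, and more,'' arXiv:2612.19843, 2026.
\bibitem{JW} L. Jiang and J. Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Networking}, vol. 18, 2010.
\bibitem{MS} A. Montanari and A. Saberi, ``The spread of innovations in social networks,'' \emph{Proc. Natl. Acad. Sci.}, vol. 107, 2010.
\bibitem{Dij} E. W. Dijkstra, ``Self-stabilizing systems in spite of distributed control,'' \emph{Commun. ACM}, vol. 17, 1974.
\bibitem{LSW} C. Lenzen, J. Suomela, and R. Wattenhofer, ``Local algorithms: Self-stabilization on speed,'' in \emph{Proc. SSS}, 2009.
\bibitem{AKMPV} B. Awerbuch, S. Kutten, Y. Mansour, B. Patt-Shamir, and G. Varghese, ``Time optimal self-stabilizing synchronization,'' in \emph{Proc. STOC}, 1993.
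\bibitem{Ryb} J. Rybicki, ``Self-stabilising approximate clock synchronisation requires linear time,'' arXiv:2611.04725, 2026.
\bibitem{DK} B. Dudek and A. Kosowski, ``Universal protocols for information dissemination using emergent signals,'' in \emph{Proc. STOC}, 2018.
\bibitem{LS} P. K. Lin and Y. Sternfeld, ``Convex sets with the Lipschitz fixed point property are compact,'' \emph{Proc. Amer. Math. Soc.}, vol. 93, 1985.
\bibitem{BJ} A. Bellachehab and J. Jakubowicz, ``Random pairwise gossip on CAT(0) metric spaces,'' in \emph{Proc. IEEE CDC}, 2014.
\bibitem{BGPS} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inform. Theory}, vol. 52, 2006.
\bibitem{Lov} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol. 19, 2009.
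\bibitem{GM} C. Graham and S. M\'el\'eard, ``Chaos hypothesis for a system interacting through shared resources,'' \emph{Probab. Theory Related Fields}, vol. 100, 1994.
\bibitem{Win} A. T. Winfree, \emph{The Geometry of Biological Time}. Springer, 1980.
\bibitem{LT} R. J. Lipton and R. E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM J. Comput.}, vol. 9, 1980.
\bibitem{BH} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{Mon} H. L. Montgomery, \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society, 1994.
\end{thebibliography}

\end{document}
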